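# A Short Convergence Proof for Frank-Wolfe on the Max-Cut SDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Frank-Wolfe-based algorithm of Pham, Griggs and Saunderson for the $n\times n$ Max-Cut semidefinite program (SDP). Their main theorem states that it reaches relative error $\epsilon$ within $O(n\rho/\epsilon)$ approximate largest eigenvector computations, where $\rho$ is the ratio of given upper and lower bounds on the optimal value. We give a short, elementary proof of this theorem, with the same hypotheses, parameters, stopping rule and output. The key observation is that the gradient at any feasible point gives both a lower bound on the value of the rescaled matrix and an upper bound on the SDP optimum, and that the Frank-Wolfe gap controls their difference. One induction then shows that the stopping rule is met. The proof needs no strong duality, minimax theorem, convex conjugate or existing Frank-Wolfe convergence result.

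## 1. Introduction

A semidefinite program (SDP) has a matrix as its decision variable, so memory often limits the size of the instances that can be solved. Common remedies replace the matrix by a low-rank factor (Burer & Monteiro, 2003), a sketch (Yurtsever et al., 2021), or a Gaussian vector that has the matrix as its covariance (Shinde et al., 2021). The last two are suited to the Frank-Wolfe method (Frank & Wolfe, 1956), which builds a solution from rank-one updates.

**The Max-Cut SDP** For the relaxation of Max-Cut used by Goemans & Williamson (1995), the method of Shinde et al. (2021) needs $\tilde O(n^2/\epsilon^2)$ eigenvector computations to reach relative error $\epsilon$. When the cost is positive semidefinite, Nesterov (2011) rewrote this SDP as the maximization of a sum of square roots over unit-trace positive semidefinite matrices. Zhao (2022) obtains an $O(\log(n)/t)$ rate after $t$ steps on the logarithm of this objective, with a multiplicative method that updates a full matrix.

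Pham et al. (2023) smooth the square roots, shift the diagonal of the cost, apply Frank-Wolfe, and rescale the result to have unit diagonal. Their Theorem 4.10 bounds the number of eigenvector computations by $O(n\rho/\epsilon)$, where one can take $\rho=2$ for diagonally dominant costs. Theirs is the only earlier proof that we know. It relates six optimization problems: the SDP, Nesterov's formulation, the smoothed formulation, and their three duals. It then applies general results of Jaggi (2013) and Freund & Grigas (2016).

### 1.1. Our Contributions

We prove the same theorem (Theorem 4.3 below) from first principles. There are two simplifications.

The first is to compare the output directly with the SDP optimum. Lemma 3.1 bounds the error in the SDP by a multiple of the Frank-Wolfe gap, using only the gradient at the current point. We never have to locate a dual optimum or show that any two of the six problems have the same value. Exactness of the smoothed formulation, on which the original proof relies, becomes a by-product (Corollary 3.2).

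The second is to measure progress towards a target slightly *above* the optimal value. While the stopping test fails, the distance to this target decays like $1/t$. It cannot tend to zero, so the test must succeed (Lemma 4.2). This one induction handles both the inexact oracle and the gap-based stopping rule.

*Table 1. Ingredients of the two proofs. Numbers in the middle column refer to Pham et al. (2023).*

| Step | Original proof | This proof |
|---|---|---|
| The SDP is equivalent to Nesterov's formulation | Strong duality; Lemmas 3.6, 3.8; Corollary 3.7 | Not needed |
| Smoothing preserves the optimum | Sion's minimax theorem, twice; Lemmas 4.1, 4.4 | Not needed |
| The rescaled output is accurate | Both rows above; conjugate of a Huber function (Lemma C.1); Lemma 4.2 | A variance inequality and an eigenvalue bound |
| Second-order error of a step | Weighted dual norms; Lemmas 2.1, 4.6, 4.7; Theorems 4.8, 4.9 | One line from Lemma 4.1 |
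| The stopping rule is met | Cited from Freund & Grigas (2016) | One induction, given in full |

The algorithm and its parameters are due to Pham et al. (2023), and several elementary steps that we reprove also occur in their paper. Our Lemma 2.1 is a form of their Lemma 3.5. The upper bound in our Lemma 3.1 uses the dual point of their Lemma 3.8, and our variance inequality corresponds to the Cauchy-Schwarz step in their Lemma 4.2. The estimates of our Lemma 4.1 appear in the proofs of their Theorem 4.9 and Lemma 4.11. Our induction adapts the usual one for open-loop step sizes (Dunn & Harshbarger, 1978; Jaggi, 2013), in the damped form used for multiplicative oracle errors by Lacoste-Julien et al. (2013).

Appendices A–C contain the entire proof of the theorem. Section 5 recovers its consequences for sampling and for the number of matrix-vector products.

## 2. Preliminaries

### 2.1. Notation and Terminology

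We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product of vectors and the trace inner product of matrices. Inequalities between vectors are entry-wise, and $\succeq$ is the positive semidefinite (PSD) order on symmetric matrices. The diagonal of $X$ is the vector $\operatorname{diag}(X)$, the diagonal matrix built from $x$ is $\operatorname{diag}^\star(x)$, and $\mathbf 1$ is the all-ones vector. We use the convention $0^{-1/2}=\infty$.

### 2.2. Formulations of the Max-Cut SDP

For a symmetric $n\times n$ cost matrix $B$, the Max-Cut SDP is

$$F_B^*:=\max\{\langle B,X\rangle:\ X\succeq0,\ \operatorname{diag}(X)=\mathbf 1\}.\tag{SDP-P}$$

Suppose that $B\succeq 0$, and fix any factorization $B=A^TA$. Nesterov's formulation uses the compact convex sets

$$\tilde{\mathcal S}:=\{A^TPA:\ P\succeq0,\ \operatorname{tr}(P)=1\},\qquad \mathcal S:=\operatorname{diag}(\tilde{\mathcal S}).$$

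All vectors in $\mathcal S$ are nonnegative. Let $\lambda(y):=\max_{q\in\mathcal S}\langle y,q\rangle$. The following description of $\lambda$, proved in Appendix A, will be used in both directions.

**Lemma 2.1.** *Let $y>0$ and $Y=\operatorname{diag}^\star(y)$. Then $\lambda(y)=\lambda_{\max}(Y^{1/2}BY^{1/2})$. In particular, $\lambda(y)\le c$ if and only if $B\preceq cY^{-1}$.*

**Smoothed objective** Given a vector $\alpha>0$, the function to be maximized over $\mathcal S$ is

$$f(x):=\sum_{i=1}^n h_{\alpha_i}(x_i),\qquad h_\beta(u):=\begin{cases}\sqrt u&\text{if }u\ge 1/(4\beta^2),\\ \beta u+1/(4\beta)&\text{otherwise.}\end{cases}$$

For $u\geq0$, the derivative $h_\beta'(u)=\min\{\beta,\tfrac12u^{-1/2}\}$ is nonincreasing. It is also $2\beta^3$-Lipschitz, because $\frac14u^{-3/2}\le2\beta^3$ when $u\ge1/(4\beta^2)$. Hence, on $\mathcal S$, the function $f$ is concave, $0<\nabla f\le\alpha$, and

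$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle-\sum_{i}\alpha_i^3(x_i'-x_i)^2.\tag{1}$$

**Rescaling** For $W\in\tilde{\mathcal S}$ with diagonal $x$, let $d:=2\nabla f(x)$, so that $d_i=\min\{2\alpha_i,x_i^{-1/2}\}$. Define

$$\zeta(W):=DWD+\operatorname{diag}^\star(\eta),\quad\text{where } D:=\operatorname{diag}^\star(d),\quad \eta_i:=1-d_i^2x_i.\tag{2}$$

Since $W\succeq0$ and $\eta\ge0$, the matrix $\zeta(W)$ is PSD. It has unit diagonal, so it is feasible for (SDP-P).

### 2.3. Frank-Wolfe Algorithm

Algorithm 1 is Algorithm 2 of Pham et al. (2023), with oracle accuracy $\delta$ and stopping tolerance $3\delta$. Their optional Gaussian sample does not affect the iterates, and we treat it in Section 5. The first step is one call to the *linear maximization oracle* (LMO).

> **Algorithm 1** Frank-Wolfe for the smoothed formulation
>
> **input** $B\succeq0$, $\alpha>0$, $\delta>0$, any $W^{(0)}\in\tilde{\mathcal S}$, and $x^{(0)}=\operatorname{diag}(W^{(0)})$
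>
> **for** $t=0,1,2,\dots$
>
> 1. Obtain $v^{(t)}$ such that $Q^{(t)}:=v^{(t)}(v^{(t)})^T\in\tilde{\mathcal S}$ and $q^{(t)}:=\operatorname{diag}(Q^{(t)})$ satisfies $\langle\nabla f(x^{(t)}),q^{(t)}\rangle\ge\lambda(\nabla f(x^{(t)}))-\delta$.
> 2. Set $g_t:=\langle\nabla f(x^{(t)}),q^{(t)}-x^{(t)}\rangle$. If $g_t\le3\delta$, **return** $W^{(t)}$.
> 3. With $\gamma_t:=2/(t+2)$, set $x^{(t+1)}:=(1-\gamma_t)x^{(t)}+\gamma_tq^{(t)}$ and $W^{(t+1)}:=(1-\gamma_t)W^{(t)}+\gamma_tQ^{(t)}$.

**Stopping criterion** The *Frank-Wolfe gap* at $x\in\mathcal S$ is

$$\operatorname{GAP}(x):=\lambda(\nabla f(x))-\langle\nabla f(x),x\rangle\ge0.$$

Let $f^*:=\max_{\mathcal S}f$. Concavity and the guarantee in step 1 give

$$f^*-f(x^{(t)})\le\operatorname{GAP}(x^{(t)})\le g_t+\delta.\tag{3}$$

## 3. Bounding the Error in the Max-Cut SDP

In this section we show that a small Frank-Wolfe gap certifies that $\zeta(W)$ is nearly optimal. The proofs are given in Appendix B.

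The vector $d$ plays two roles. It rescales $W$ into a feasible matrix, and it gives the diagonal upper bound $B\preceq\lambda(d)D^{-1}$. The resulting estimates can both be expressed through the number $b=\operatorname{tr}(D^{-1})$.

**Lemma 3.1.** *Let $B\succeq0$, and suppose that $R>0$ satisfies $F_B^*\le R^2$ and $\alpha_iB_{ii}\ge R$ for all $i$. For $W\in\tilde{\mathcal S}$, put*

$$x=\operatorname{diag}(W),\qquad d=2\nabla f(x),\qquad a=\langle d,x\rangle,\qquad b=\sum_i 1/d_i.$$

*Then $a\le b\le R$ and*

$$b^2\le\langle B,\zeta(W)\rangle\le F_B^*\le b\,\lambda(d).\tag{4}$$

*Consequently, $F_B^*-\langle B,\zeta(W)\rangle\le2R\operatorname{GAP}(x)$.*

At a maximizer of $f$, the two ends of (4) coincide. This recovers the exactness of the smoothed formulation, although we do not use it below.

**Corollary 3.2.** *Under the hypotheses of Lemma 3.1, $(f^*)^2=F_B^*$. If $\operatorname{diag}(W)$ maximizes $f$ over $\mathcal S$, then $\zeta(W)$ is optimal for* (SDP-P).

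## 4. Bounding the Number of Iterations

In this section we fix the parameters, show that Algorithm 1 stops, and deduce the main theorem. The proofs are given in Appendix C.

### 4.1. Choice of Parameters

Let $C\succeq0$ be the cost matrix of interest, with $\operatorname{diag}(C)>0$. Let $z$ satisfy $\operatorname{diag}^\star(z)\succeq C$, so that $z>0$, and write $Z=\langle\mathbf 1,z\rangle$. Following Pham et al. (2023), set

$$\mu_i=z_i+Z/n,\qquad B=C+\operatorname{diag}^\star(\mu),\qquad R=\sqrt{3Z},\qquad\alpha_i=R/B_{ii}.\tag{5}$$

In their notation, $B=C_\mu$, $R^2=\langle\mathbf 1,z_\mu\rangle$, $\alpha=\alpha_\mu$ and $\zeta=\zeta_{\alpha_\mu}$. We need three estimates for these parameters.

**Lemma 4.1.** *With the choices* (5), *we have $F_B^*\le R^2$, $\ \max_i\alpha_i\le3n/R$, and $\lambda(\alpha)\le2R$.*

### 4.2. Convergence Analysis

The last two estimates bound the quadratic term in (1). As long as $g_t>3\delta$, inequality (3) shows that $g_t$ is at least three fifths of the distance from $f(x^{(t)})$ to the unattainable target $f^*+\delta$. These facts force the algorithm to stop.

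**Lemma 4.2.** *With the choices* (5) *and any $\delta>0$, Algorithm 1 stops after at most $\lceil480\,nR/\delta\rceil$ LMO calls.*

Combining this with Lemma 3.1 gives the main result.

**Theorem 4.3** (Theorem 4.10 of Pham et al., 2023)**.** *Suppose that $\operatorname{diag}^\star(z)\succeq C\succeq0$, $\operatorname{diag}(C)>0$, $0<F_{LB}\le F_C^*$ and $\epsilon>0$. Put $\rho=\langle\mathbf 1,z\rangle/F_{LB}$. Run Algorithm 1 from any starting point, with the choices* (5) *and $\delta=\epsilon R/(24\rho)$. After at most $\lceil11520\,n\rho/\epsilon\rceil$ LMO calls, it returns $W$ such that $\zeta(W)$ is feasible for* (SDP-P) *and*

$$F_C^*-\langle C,\zeta(W)\rangle\le\epsilon F_{LB}\le\epsilon F_C^*.$$

Since $3\delta=\frac{3\epsilon}{8\sqrt3}\frac{\langle\mathbf 1,z\rangle^{1/2}}{\rho}$, our tolerances $3\delta$ and $\delta$ are exactly the $\epsilon'$ and $\delta'$ of the original statement. That statement gives the number of calls as $O(n\rho/\epsilon)$, and we have not tried to optimize the constant.

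## 5. Implementation

For completeness, we derive the implementation guarantees that accompany Theorem 4.3. Here we follow Pham et al. (2023, Section 5 and Lemma F.1) and claim nothing new.

The matrices $W^{(t)}$ need not be stored (Shinde et al., 2021). Starting from $s^{(0)}\sim\mathcal N(0,W^{(0)})$, use fresh standard normal scalars $\omega_t$ to update

$$s^{(t+1)}=\sqrt{1-\gamma_t}\,s^{(t)}+\sqrt{\gamma_t}\,\omega_tv^{(t)}.$$

Covariances of independent vectors add, so $s^{(t)}\sim\mathcal N(0,W^{(t)})$ conditionally on the LMO outputs. For the same reason, if $s$ is the final sample and $s'\sim\mathcal N(0,I)$ is independent, then $Ds+\operatorname{diag}^\star(\eta)^{1/2}s'\sim\mathcal N(0,\zeta(W))$. Both $D$ and $\eta$ depend only on the final vector $x$.

### 5.1. LMO Implementation

We use the standard guarantee for the Lanczos method. It plays no part in the proof of Theorem 4.3.

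**Theorem 5.1** (Kuczyński & Woźniakowski, 1992)**.** *Let $N$ be an $n\times n$ positive definite matrix, and let $\theta\in(0,1)$ and $p\in(0,\frac12)$. Started from a uniformly random unit vector, the Lanczos method uses $O(\theta^{-1/2}\log(n/p))$ products with $N$ and returns a unit vector $u$ that satisfies $u^TNu\ge(1-\theta)\lambda_{\max}(N)$ with probability at least $1-p$.*

The following consequence is proved in Appendix D.

**Corollary 5.2.** *In Theorem 4.3, let $\epsilon\le1$ and $p\in(0,\frac12)$. Each LMO call can be carried out, with failure probability at most $p$, using $O(\sqrt{\rho/\epsilon}\,\log(n/p))$ matrix-vector products with $C$. If $C$ is diagonally dominant with positive diagonal, one can take $\rho=2$.*

To make the whole run succeed with probability at least $1-p$, divide $p$ by the bound on the number of calls in Theorem 4.3.

## A. Proofs for Section 2

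*Proof of Lemma 2.1.* Let $G=AY^{1/2}$. Since $\langle y,\operatorname{diag}(A^TPA)\rangle=\langle P,GG^T\rangle$, maximizing over unit-trace $P\succeq0$ gives

$$\lambda(y)=\lambda_{\max}(GG^T)=\lambda_{\max}(G^TG)=\lambda_{\max}(Y^{1/2}BY^{1/2}).$$

Finally, $Y^{1/2}BY^{1/2}\preceq cI$ is equivalent to $B\preceq cY^{-1}$. □

## B. Proofs for Section 3

*Proof of Lemma 3.1.* We estimate the two terms of $\zeta(W)=DWD+\operatorname{diag}^\star(\eta)$ in turn. Write $W=A^TPA$ with $P\succeq0$ and $\operatorname{tr}(P)=1$, and let $M=ADA^T$. Then $\langle P,M\rangle=a$, so

$$\langle B,DWD\rangle=\langle P,M^2\rangle=a^2+\langle P,(M-aI)^2\rangle\ge a^2.$$

Next, $b-a=\sum_i\eta_i/d_i\ge0$. If $\eta_i>0$, then $d_i=2\alpha_i$ and hence $B_{ii}\ge2R/d_i$. Thus $\sum_iB_{ii}\eta_i\ge2R(b-a)$. Adding the two estimates and using the feasibility of $\zeta(W)$,

$$R^2\ge F_B^*\ge\langle B,\zeta(W)\rangle\ge a^2+2R(b-a).\tag{6}$$

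The right side of (6) equals $2Rb-R^2+(R-a)^2$, so $b\le R$. Therefore $2R\ge a+b$, and the right side of (6) is at least $a^2+(a+b)(b-a)=b^2$.

By Lemma 2.1, $B\preceq\lambda(d)D^{-1}$. Pairing this with any feasible $X$ gives $\langle B,X\rangle\le b\,\lambda(d)$, which completes (4). Finally,

$$F_B^*-\langle B,\zeta(W)\rangle\le b(\lambda(d)-b)\le b(\lambda(d)-a)=2b\operatorname{GAP}(x)\le2R\operatorname{GAP}(x).\qquad\square$$

*Proof of Corollary 3.2.* At a maximizer $x=\operatorname{diag}(W)$, first-order optimality gives $\operatorname{GAP}(x)=0$, that is, $\lambda(d)=a$. Since $a\le b$, the chain (4) forces $a=b$ and $\langle B,\zeta(W)\rangle=F_B^*=b^2$. Both branches of $h_{\alpha_i}$ satisfy $h_{\alpha_i}(x_i)=(d_ix_i+1/d_i)/2$, so $f^*=(a+b)/2=b$. □

## C. Proofs for Section 4

*Proof of Lemma 4.1.* Every feasible $X$ satisfies $\langle C,X\rangle\le Z$ and $\langle B,X\rangle=\langle C,X\rangle+2Z$, so $F_B^*\le3Z=R^2$. Since $B_{ii}\ge Z/n=R^2/(3n)$, we have $\alpha_i\le3n/R$. Since $z\le\mu\le\operatorname{diag}(B)$,

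$$B\preceq\operatorname{diag}^\star(z+\mu)\preceq2\operatorname{diag}^\star(\operatorname{diag}(B))=2R\operatorname{diag}^\star(\alpha)^{-1},$$

and Lemma 2.1 gives $\lambda(\alpha)\le2R$. □

*Proof of Lemma 4.2.* Any $x,q\in\mathcal S$ are nonnegative, so $(q_i-x_i)^2\le q_i^2+x_i^2$. By Lemma 4.1,

$$\sum_i\alpha_i^3(q_i-x_i)^2\le\frac{3n}{R}\left(\langle\alpha,q\rangle^2+\langle\alpha,x\rangle^2\right)\le24nR=:K.$$

There is nothing to prove if the algorithm stops at $t=0$. Suppose that the stopping test fails at $t=0,\dots,T-1$, where $T\ge1$, and put

$$e_t:=f^*+\delta-f(x^{(t)})\ge\delta.$$

For $t<T$ we have $g_t>3\delta$, so (3) gives $e_t\le g_t+2\delta\le\frac53g_t$. Hence, by (1),

$$e_{t+1}\le e_t-\gamma_tg_t+K\gamma_t^2\le\left(1-\tfrac35\gamma_t\right)e_t+K\gamma_t^2.\tag{7}$$

We claim that $e_t\le10K\gamma_t$ for all $t\le T$. This holds at $t=0$, because $\gamma_0=1$ and $e_0\le\frac53g_0\le\frac53\langle\alpha,q^{(0)}\rangle\le\frac{10}3R$. If it holds at some $t<T$, then (7) gives

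$$e_{t+1}\le10K\gamma_t\left(1-\frac{\gamma_t}2\right)=\frac{20K(t+1)}{(t+2)^2}\le\frac{20K}{t+3}=10K\gamma_{t+1}.$$

Thus $\delta\le e_T\le20K/(T+2)$, or $T+2\le480\,nR/\delta$. So the algorithm stops. If it stops at iteration $T$, it has made $T+1$ LMO calls. □

*Proof of Theorem 4.3.* Lemma 4.2 with $\delta=\epsilon R/(24\rho)$ gives the number of calls. At termination, (3) shows that the gap is at most $4\delta$. The hypotheses of Lemma 3.1 hold by (5) and Lemma 4.1, and the objectives $\langle B,\cdot\rangle$ and $\langle C,\cdot\rangle$ differ by a constant on the feasible set. Therefore

$$F_C^*-\langle C,\zeta(W)\rangle=F_B^*-\langle B,\zeta(W)\rangle\le8R\delta=\frac{\epsilon R^2}{3\rho}=\epsilon F_{LB}.\qquad\square$$

## D. Proofs for Section 5

*Proof of Corollary 5.2.* Let $y=\nabla f(x^{(t)})$, $Y=\operatorname{diag}^\star(y)$ and $N=Y^{1/2}BY^{1/2}$. The matrix $N$ is positive definite, and a product with $N$ or $B$ costs one product with $C$ and $O(n)$ further operations. Since $y\le\alpha$, Lemmas 2.1 and 4.1 give $\lambda_{\max}(N)=\lambda(y)\le2R$.

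Apply Theorem 5.1 with $\theta=\delta/(2R)=\epsilon/(48\rho)$, which is less than one because $\rho\ge1$. With probability at least $1-p$, we obtain a unit vector $u$ with $u^TNu\ge\lambda(y)-\delta$. Return

$$v=\frac{BY^{1/2}u}{(u^TNu)^{1/2}}.$$

Then $v=A^Tw$ for the unit vector $w=AY^{1/2}u/(u^TNu)^{1/2}$, so $vv^T\in\tilde{\mathcal S}$. By the Cauchy-Schwarz inequality,

$$\langle y,\operatorname{diag}(vv^T)\rangle=\frac{u^TN^2u}{u^TNu}\ge u^TNu\ge\lambda(y)-\delta,$$

as step 1 of Algorithm 1 requires.

If $C$ is diagonally dominant with positive diagonal, take $z=2\operatorname{diag}(C)$. Both $C$ and $\operatorname{diag}^\star(z)-C$ are then PSD by Gershgorin's theorem. The identity matrix is feasible, so we may take $F_{LB}=\operatorname{tr}(C)$, which gives $\rho=2$. □
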